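# The Half-Coverage Bound and the Peltzman Effect in Cyber Insurance for Scale-Invariant Takeover Games on Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The `FlipIn` framework of Zhang and Zhu yields insurance contracts that cover half of the losses in special cases where players move periodically and devices are contested separately. We determine what remains true without a closed-form solution. We allow any finite network, monotone moves including lateral movement, any monotone loss rate, and randomized strategies with non-adaptive, last-move, or full-history feedback. We assume that payoffs are long-run averages, that the attacker gains what the defender loses, that each side can take the whole network, and that moves are bought on a schedule fixed in advance, with bounded stock. We prove that an equilibrium exists at every coverage level $s<1$ and that its loss $R(s)$ is unique. Up to uniform approximation, the possible curves $R$ are exactly the bounded functions that are convex in $s$, concave in $1/(1-s)$, and satisfy $0\le R'(0)\le R(0)$. For a risk-neutral defender, the optimal linear contract therefore covers at most half of the loss, and the single-device threshold $\frac12+\frac{\sqrt2}{4}$ gives a sufficient test of insurability on every such network. Both constants are sharp. With exponentially distributed losses, no contract on the total loss with nondecreasing indemnity and retention reduces the expected loss, even if it is drawn from a secret lottery.

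**Index Terms.** Cyber Insurance, Internet of Things, `FlipIt` Game, Lateral Movement, Moral Hazard, Peltzman Effect, Insurability.

## I. Introduction

Networks of Internet of Things (IoT) devices are natural targets for advanced persistent threats (APTs). An attacker enters through one weak device, moves to its neighbors, and causes losses for as long as he remains unnoticed. Cyber insurance transfers part of these losses to an insurer. It also changes the behavior of the defender, and hence that of the attacker. This raises two basic questions: how much of the loss should be covered, and can insurance make the network more secure?

Zhang and Zhu [1] study these questions by placing the `FlipIt` game [2] inside a principal-agent problem. They formulate their `FlipIn` framework for general strategies and analyze it for periodic strategies, linear influence between devices, and linear contracts. In the cases they solve, the optimal coverage is $1/2$, the defender is insurable exactly when a certain ratio reaches $\frac12+\frac{\sqrt2}{4}$, and insurance increases the loss, which is the Peltzman effect.

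All three findings come from the formula for the equilibrium on a single device. Once the attacker moves laterally, or the players abandon periodic schedules, no general formula is available, and even the existence of an equilibrium requires proof.

In this paper, we replace the formula by a symmetry. A game of stealthy takeover has no intrinsic unit of time, so speeding up the defender has the same effect on the loss as slowing down the attacker. We work with the *network games* of Section III. Their main assumptions are monotone dynamics, long-run average payoffs, an attacker who gains what the defender loses, and purchases planned in advance. We prove the following.

1. **Existence.** Every network game has an exact Nash equilibrium at every coverage level $s<1$, under each of the three forms of feedback listed in [1] (Theorem 1).
2. **Characterization.** The equilibrium loss $R(s)$ is unique and determines the spending of both players. We identify all possible curves $R$, up to uniform approximation (Theorem 2).
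3. **Coverage.** For a risk-neutral defender and a nonconstant loss rate, every optimal linear contract covers at most half of the loss. It earns at most a quarter of the uninsured defense spending (Theorem 3).
4. **Insurability.** Such a defender is insurable whenever an index computed from the uninsured loss, the defense spending, and the maximum loss is at least $\frac12+\frac{\sqrt2}{4}$ (Theorem 4).
5. **Security.** In the exponential loss model of [1], no combination of coinsurance, deductibles, and limits on the total loss reduces the expected loss, and neither does a secret lottery over such contracts (Theorem 5).

The bounds in the last three results are sharp. An insurer can apply them without knowing the topology, the attack graph, or the attacker's costs. We also solve the periodic model with a heterogeneous centralized defender, which [1] treats numerically.

### A. Organization of the Paper

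Section II reviews related works, and Section III formulates the problem. Section IV characterizes the equilibria. Sections V and VI treat linear and general contracts. Section VII shows how the results fail without two of the assumptions, and Section VIII concludes. The main notation is as follows.

| Symbol | Meaning |
|---|---|
| $x,\ y$ | Defender's strategy, attacker's strategy |
| $\ell,\ \Lambda$ | Loss rate, maximum loss rate |
| $L,\ C_d,\ C_a$ | Average loss, defender's cost, attacker's cost |
| $R(s),\ D(s),\ A(s)$ | Equilibrium values of $L,\ C_d,\ C_a$ |
| $s,\ T,\ \Pi$ | Coverage level, premium, insurer's profit |

## II. Related Works

Whether insurance improves security is a central question in the literature surveyed by Böhme and Schwartz [3]. Shetty et al. [4] and Pal et al. [5] have studied it under different market structures. Khalili et al. [6] have examined pre-screening of the defender's effort, and Cohen et al. [7] have extended that model to a heterogeneous mean-field population. In these models, the losses are not produced by an attacker who reacts to the contract.

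Attack-aware insurance has been studied by Zhang, Zhu, and Hayel [8] and by Zhu [9] in static games with an explicit risk function. The closest work is [1], from which we take the bi-level structure, the loss model, and the two constants that we generalize. In spirit, our coverage bound resembles the rule of Gordon and Loeb [10], which bounds security investment over a class of breach functions.

`FlipIt` has been introduced by van Dijk et al. [2]. Laszka et al. [11] and Leslie et al. [12] have analyzed several resources with AND, OR, and threshold losses for particular strategy classes. Zhang, Zheng, and Shroff [13] have considered independent nodes under resource constraints. Banik et al. [14] have solved discrete-time, finite-horizon takeover games on graphs. We are not aware of an earlier existence theorem or characterization for stealthy long-run games with general network dynamics.

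Several of our tools are borrowed. Games with separable costs are strategically zero-sum in the sense of Moulin and Vial [15]. Lemma 1 adapts the known fact that efforts are proportional to valuations in contests that depend only on the ratio of two scalar efforts. Baik [16] and Malueg and Yates [17] have studied the comparative statics of such contests. The value of commitment in contests has been analyzed by Dixit [18] and Konrad et al. [19], and Kirstein [20] has observed that risk-neutral parties may buy insurance for strategic reasons. Concatenating finite-horizon strategies, as in Appendix A, is a standard method in repeated games [21].

## III. Problem Formulation

### A. Network Games

Let $\mathcal N=\{1,\dots,N\}$ be the set of devices. The state is the set $Z\subseteq\mathcal N$ of compromised devices, which is initially empty. In state $Z$, the defender loses and the attacker gains $\ell(Z)\ge0$ per unit time. The function $\ell$ is nondecreasing under inclusion, and $\Lambda=\ell(\mathcal N)$. A gain proportional to $\ell$ reduces to this case by a change in the attacker's unit of money.

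Each player has a finite set of *moves*, each with a positive price. An execution of move $e$ replaces $Z$ by $F_e(Z)$, where the random map $F_e$ is drawn independently at each execution. We make two assumptions.

- **(M1)** Every map preserves inclusion. The defender's maps satisfy $F_e(Z)\subseteq Z$, and the attacker's satisfy $F_e(Z)\supseteq Z$.
- **(M2)** Some finite sequence of defender's moves takes $\mathcal N$ to $\emptyset$ with positive probability. Some finite sequence of attacker's moves takes $\emptyset$ to $\mathcal N$ with positive probability.

**Example 1 (Lateral Movement).** Take a directed graph in which every device is reachable from a set of entry points. The attacker has one move that compromises each entry point. For each edge $(i,n)$, he also has a move that compromises $n$ with probability $w_{in}>0$, provided that $i$ is compromised. The defender has one move that cleans each device. Both assumptions hold, and $\ell$ may be any monotone function, such as an AND, OR, or threshold loss.

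Players observe neither the state nor the random maps. Each move $e$ has an associated set $O_e$ of opposing moves, for example those aimed at the same device. On executing $e$, a player receives one of three forms of feedback, fixed for him in advance:

- (Non-adaptive) nothing;
- (Last move) the time of the latest execution of a move in $O_e$;
- (Full history) the list of all executions of moves in $O_e$, with their times.

A *strategy* consists of a private random seed and two measurable rules. The *purchase rule* specifies, from the seed alone, which moves are bought at which times, finitely many in each bounded interval. The *execution rule* selects the next move and its time, or stops. It acts at the start and after each of the player's executions, and it may use the seed and all feedback so far.

Each execution consumes one purchased unit of its move. At most $B$ unused units of each move can be carried beyond any instant, where $B\ge0$ is an arbitrary fixed integer. Several executions may occur at one instant, in which case the defender's come first.

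**Remark 1.** A non-adaptive player can buy each move when he uses it, so his cost is the usual `FlipIt` cost. For an adaptive player, the purchase rule makes his cost a function of his own strategy, as in the general formulation of [1].

For strategies $x$ of the defender and $y$ of the attacker, let

$$L(x,y)=\limsup_{t\to\infty}\frac1t\,\mathbb E\int_0^t\ell(Z_u)\,du .$$

Let $C_d(x)$ and $C_a(y)$ be the corresponding upper limits of expected spending per unit time. Only strategies of finite cost are allowed. We call this a *network game*.

**Definition 1.** An *equilibrium at coverage level* $s\in[0,1)$ is a pair $(x,y)$ in which $x$ minimizes $(1-s)L(\cdot,y)+C_d(\cdot)$ and $y$ maximizes $L(x,\cdot)-C_a(\cdot)$. Its *outcome* is $(R,D,A)=(L(x,y),C_d(x),C_a(y))$.

Equivalently, $(x,y)$ is a saddle point of

$$\Phi_s(x,y)=L(x,y)+\frac{C_d(x)}{1-s}-C_a(y). \tag{1}$$

### B. The Insurer

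Theorem 2 shows that the outcome $(R(s),D(s),A(s))$ is determined by $s$. As in [1], all parties are risk-neutral and the coverage level is public. The defender accepts a premium $T$ if

$$(1-s)R(s)+D(s)+T\le R(0)+D(0).$$

The insurer charges the largest such premium and pays $sR(s)$. His profit is

$$\Pi(s)=R(0)+D(0)-R(s)-D(s). \tag{2}$$

A coverage level is *optimal* if it maximizes $\Pi$ on $[0,1)$, where $s=0$ means no contract. The defender is *insurable* if $\Pi(s)\ge0$ for some $s>0$.

### C. Scale Invariance

Let $x^\lambda$ be the strategy $x$ run on a clock that is $\lambda>0$ times as fast, and define $y^\lambda$ likewise. The play of $(x^\lambda,y)$ is the play of $(x,y^{1/\lambda})$ with all times divided by $\lambda$. Hence

$$L(x^\lambda,y)=L(x,y^{1/\lambda}),\qquad C_d(x^\lambda)=\lambda C_d(x),\qquad C_a(y^\lambda)=\lambda C_a(y). \tag{3}$$

**Definition 2.** A game $(L,C_d,C_a)$ on arbitrary strategy sets, with $0\le L\le\Lambda$ and finite nonnegative costs, is *scale-invariant* if it has rescalings satisfying (3) and each player has an idle strategy of zero cost that rescaling leaves unchanged. It is *regular* if it also has an equilibrium at every $s\in[0,1)$.

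**Example 2 (The Periodic Model of [1]).** On device $n$, the players choose frequencies $p_{d,n}$ and $p_{a,n}$, with independent uniform phases and prices $c_{d,n}$ and $c_{a,n}$. The attacker's share of time $\alpha_n$ is $0$ if $p_{a,n}=0$, is $p_{a,n}/(2p_{d,n})$ if $0<p_{a,n}\le p_{d,n}$, and is $1-p_{d,n}/(2p_{a,n})$ otherwise.

The centralized defender loses $L=\sum_n\tilde\gamma_n\alpha_n$, where $\tilde\gamma_n$ includes the network influence. Attacker $n$ receives $\gamma_{a,n}\alpha_n-c_{a,n}p_{a,n}$. All parameters are positive. Multiplying this payoff by $\tilde\gamma_n/\gamma_{a,n}$ and summing over $n$ gives one attacker with payoff $L-C_a$ and the same best responses. The game is scale-invariant, with $\Lambda=\sum_n\tilde\gamma_n$. The local game of a distributed defender is the case of one device.

Put $\theta=1-s$ and $\delta_n=\gamma_{a,n}c_{d,n}/(\tilde\gamma_nc_{a,n})$. By [1, Proposition 1], there is an equilibrium with

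$$(\alpha_n,\ c_{d,n}p_{d,n})=\begin{cases}\left(1-\dfrac{\theta}{2\delta_n},\ \dfrac{\tilde\gamma_n\theta^2}{2\delta_n}\right),&\theta\le\delta_n,\\[3mm]\left(\dfrac{\delta_n}{2\theta},\ \dfrac{\tilde\gamma_n\delta_n}{2}\right),&\theta>\delta_n.\end{cases} \tag{4}$$

The game is therefore regular.

**Remark 2.** Against a periodic opponent with uniform phase, a non-adaptive player's net gain from the gap between two of his moves depends only on the length of that gap. Thus no schedule beats the best constant gap or idling. The equilibria (4) are therefore also equilibria of network games with unrestricted non-adaptive strategies, and the sharpness examples below belong to that class.

## IV. Finding the Equilibrium

### A. Existence

**Theorem 1.** *Every network game is regular.*

*Proof.* See Appendix A. ∎

### B. Two Consequences of Scale Invariance

A change in either player's speed is an available deviation. This ties the two spending levels together.

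**Lemma 1.** *In a scale-invariant game, every equilibrium at coverage level $s$ satisfies $D=(1-s)A$.*

*Proof.* Neither $x^\lambda$ nor $y^{1/\lambda}$ is a profitable deviation. By (3),

$$\frac{(1-\lambda)D}{1-s}\le L(x^\lambda,y)-L(x,y)\le\frac{(1-\lambda)A}{\lambda}.$$

Divide by $1-\lambda$ and let $\lambda\to1$ from each side. ∎

The attacker can also reuse, at any speed, a strategy from a different equilibrium. This lets us compare outcomes without knowing the strategies behind them.

**Lemma 2.** *In a scale-invariant game, let $(x,y)$ be an equilibrium at coverage level $s$ with outcome $(R,D,A)$. Let $x_1,\dots,x_k$ be any defender's strategies with probabilities $q_1,\dots,q_k$, and let $\bar y$ maximize $\sum_iq_iL(x_i,\cdot)-C_a(\cdot)$. Put*

$$\bar R=\sum_iq_iL(x_i,\bar y),\qquad \bar D=\sum_iq_iC_d(x_i),\qquad \bar A=C_a(\bar y).$$

*Then*

$$\bar R-R\ge A+\bar A-2\sqrt{\frac{A\bar D}{1-s}}. \tag{5}$$

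*Proof.* By (3), the optimality of $x$, and Lemma 1,

$$L(x_i,y^\lambda)=L(x_i^{1/\lambda},y)\ge R+A-\frac{C_d(x_i)}{\lambda(1-s)}.$$

Since $\bar y$ does at least as well as $y^\lambda$,

$$\bar R-\bar A\ge R+A-\frac{\bar D}{\lambda(1-s)}-\lambda A .$$

Take the supremum over $\lambda>0$. ∎

### C. The Risk Curve

**Definition 3.** A continuous function $f:[0,1]\to\mathbb R$ is *admissible* if it is continuously differentiable on $[0,1)$ and

1. $f'(s)$ is nondecreasing;
2. $(1-s)^2f'(s)$ is nonincreasing;
3. $0\le f'(0)\le f(0)$.

The first two conditions say that $f$ is convex in $s$ and concave in $1/(1-s)$.

**Theorem 2 (Characterization).**

*(i) In a regular game, and hence in every network game, all equilibria at the same coverage level have the same outcome. The risk curve $R$ extends to an admissible function, and*

$$A(s)=(1-s)R'(s),\qquad D(s)=(1-s)^2R'(s). \tag{6}$$

*(ii) For every admissible $f$ and every $\varepsilon>0$, some network game satisfies $|R(s)-f(s)|\le\varepsilon$ for all $s\in[0,1)$. The same network works for every form of feedback and every $B$.*

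*Proof.* (i) Take equilibria at levels $s$ and $t$, possibly equal, and mark their outcomes by subscripts. By Lemma 1, we may write $A_s=(1-s)H_s$ and $D_s=(1-s)^2H_s$ with $H_s\ge0$, and likewise for $t$. Lemma 2 with $k=1$ gives

$$R_t\ge R_s+(t-s)H_s+(1-t)\big(\sqrt{H_t}-\sqrt{H_s}\big)^2. \tag{7}$$

Adding the same inequality with the two equilibria exchanged gives

$$(t-s)(H_t-H_s)\ge(2-s-t)\big(\sqrt{H_t}-\sqrt{H_s}\big)^2. \tag{8}$$

If $s=t$, then (8) shows that the two values of $H$ agree. Inequality (7), used in both directions, shows that the two losses agree. This proves uniqueness.

If $s<t$, then (8) gives $H_t\ge H_s$. When this inequality is strict, dividing (8) by $\sqrt{H_t}-\sqrt{H_s}$ gives $(1-t)\sqrt{H_t}\le(1-s)\sqrt{H_s}$. In either case,

$$H_s\le H_t\le\Big(\frac{1-s}{1-t}\Big)^2H_s ,$$

so $H$ is continuous. By (7), the quotient $(R_t-R_s)/(t-s)$ lies between $H_s$ and $H_t$. Hence $R'=H$, which proves (6) and the first two conditions of Definition 3.

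The attacker can stay idle, so $R'(0)=A(0)\le R(0)$. Finally, $R$ is nondecreasing and bounded by $\Lambda$, so it extends continuously to $s=1$.

(ii) See Appendix B. ∎

**Remark 3 (Risk Compensation and Peltzman Effect).** Defense spending never rises with coverage. Moreover, integrating $D(0)\le R'(s)\le D(0)/(1-s)^2$ gives

$$sD(0)\le R(s)-R(0)\le\frac{s}{1-s}D(0).$$

Thus the uninsured defense spending alone brackets the additional loss caused by a contract.

**Remark 4 (Nondegeneracy).** In a network game with nonconstant $\ell$, we have $D(0)>0$. Otherwise $D(0)=A(0)=0$, and each player acts in a vanishing fraction of the intervals $[im,(i+1)m)$, for any fixed $m$. His opponent could repeat the sequence in (M2) $\lceil\sqrt m\rceil$ times at the start of every interval. As $m\to\infty$, this holds the whole network for a fraction of time tending to one, at a cost tending to zero. These two deviations give $\Lambda\le R(0)\le\ell(\emptyset)$, a contradiction.

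## V. Cyber Insurance: Linear Contracts

### A. Optimal Coverage

By (2) and (6), the insurer minimizes $R(s)+(1-s)^2R'(s)$. The convexity of $R$ restricts the location of the minimum.

**Theorem 3 (Half-Coverage Bound).** *In a regular game,*

$$\Pi(s)\le\Pi(\tfrac12)-(2s-1)^2D(\tfrac12)\qquad\text{for }\tfrac12\le s<1, \tag{9}$$

$$\Pi(s)\le s(1-s)D(0)\qquad\text{for }0\le s<1. \tag{10}$$

*If $D(0)>0$, an optimal coverage level exists, and every optimal level is at most $1/2$. This applies to every network game with nonconstant $\ell$.*

*Proof.* For $t\le s$, convexity and (6) give

$$R(s)+D(s)\ge R(t)+\big[(s-t)+(1-s)^2\big]R'(t).$$

Subtracting $R(t)+D(t)=R(t)+(1-t)^2R'(t)$ yields

$$\Pi(t)-\Pi(s)\ge(s-t)(s+t-1)R'(t).$$

The choice $t=\frac12$ gives (9), and $t=0$ gives (10). If $D(0)>0$, then $D(\frac12)\ge D(0)/4>0$, so every $s>\frac12$ is strictly worse than $\frac12$. The continuous function $\Pi$ attains its maximum on $[0,\frac12]$. ∎

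By (4), a single device with $\delta_1\ge1$ gives equality in both (9) and (10). The half coverage of [1] is therefore the largest optimal coverage that any nondegenerate network game can have.

### B. Insurability

When $D(0)>0$, define

$$\delta=\frac{2D(0)}{\Lambda-R(0)+D(0)}.$$

Convexity gives $R(0)+D(0)\le R(1)\le\Lambda$, so $0<\delta\le1$. The index involves only the defender's own data before insurance.

**Theorem 4 (Insurability).** *In a regular game with $D(0)>0$ and $\delta\ge\frac12$,*

$$\Pi(\tfrac12)\ge D(0)\Big(2-\frac2\delta+\frac1{4\delta^2}\Big). \tag{11}$$

*In particular, the defender is insurable whenever $\delta\ge\frac12+\frac{\sqrt2}{4}$.*

*Proof.* Write $R'(\frac12)=w^2D(0)$ with $w>0$. Inequality (7) with $(s,t)=(\frac12,0)$ gives

$$R(\tfrac12)-R(0)\le D(0)\big(2w-1-w^2/2\big).$$

Convexity gives $R(\frac12)+\frac12R'(\frac12)\le\Lambda$, that is,

$$R(\tfrac12)-R(0)\le D(0)\big(2/\delta-1-w^2/2\big).$$

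Since $D(\frac12)=w^2D(0)/4$, these bounds imply

$$\frac{\Pi(\frac12)}{D(0)}\ge2+\frac{w^2}{4}-2\min\{w,1/\delta\}.$$

Because $1/\delta\le2$, the right side decreases for $w\le1/\delta$ and increases afterwards. Its minimum gives (11). For $\delta\ge\frac12$, the bound is nonnegative exactly when $1/\delta\le4-2\sqrt2$, which is the stated threshold. ∎

**Remark 5.** A single device with $\delta_1\le1$ has $R(0)=D(0)=\Lambda\delta_1/2$, so $\delta=\delta_1$. It attains equality in (11) when $\delta_1\ge\frac12$, and it is not insurable below the threshold [1, Proposition 2]. The threshold therefore cannot be lowered.

On networks the test is sufficient but not necessary. Adding a device with large $\tilde\gamma_n$ and small $\tilde\gamma_n\delta_n$ drives $\delta$ to zero and barely changes $\Pi(\frac12)$.

### C. Heterogeneous Centralized Defender

We return to Example 2 with arbitrary parameters. By Theorem 3, it suffices to consider $\theta=1-s\in[\frac12,1]$. The numbers $\delta_n$ cut this range into at most $N+1$ closed intervals. For $\theta$ in the interior of such an interval $I$, the following sums are constant:

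$$U_I=\sum_{\delta_n>\theta}\frac{\tilde\gamma_n}{2\delta_n},\qquad V_I=\sum_{\delta_n<\theta}\frac{\tilde\gamma_n\delta_n}{2}.$$

Let $\theta_I$ be the point of $I$ nearest to the unique root in $[\frac12,\infty)$ of

$$U_I\,\theta^2(2\theta-1)=V_I .$$

If $U_I=0$, let $\theta_I$ be the right endpoint of $I$.

**Corollary 1.** *In the periodic model, the optimal coverage levels are the most profitable of the candidates $1-\theta_I$. Every $s\in(0,\frac12]$ is the unique optimal level for some instance with at most two devices.*

*Proof.* By (4), on $I$ the sum $R+D$ equals $-U_I\theta(1-\theta)+V_I/\theta$ plus a constant. This function is strictly convex and is minimized on $I$ at $\theta_I$.

For $s<\frac12$, take $\delta_1=1$, $\delta_2=\frac12$, and $\tilde\gamma_2/\tilde\gamma_1=2(1-s)^2(1-2s)$. There is one interval, and the root is $1-s$. For $s=\frac12$, omit the second device. ∎

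## VI. Cyber Insurance: General Contracts

A more elaborate contract might discourage the attacker by more than it relaxes the defender. We now show that this cannot happen.

As in [1], the total loss $X$ is exponentially distributed with mean $L(x,y)$. A *contract* leaves the defender a retention $r(X)$, where $r(0)=0$ and both $r(X)$ and the indemnity $X-r(X)$ are nondecreasing. The expected retention is

$$\varphi(L)=\mathbb E\,r(X)=\int_0^\infty r'(u)e^{-u/L}\,du,\qquad \varphi(0)=0 .$$

Since $0\le r'\le1$, the function $\varphi$ is $1$-Lipschitz. It is strictly increasing unless $r=0$.

**Definition 4.** A *scheme* draws contract $r_i$ with probability $q_i$, for $i=1,\dots,k$. The defender accepts the scheme and pays the premium before the draw. He then learns $i$, while the attacker knows only the lottery. An *equilibrium* of the scheme consists of strategies $x_1,\dots,x_k$ and $\bar y$ such that

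- $x_i$ minimizes $\varphi_i(L(\cdot,\bar y))+C_d(\cdot)$ for each $i$;
- $\bar y$ maximizes $\sum_iq_iL(x_i,\cdot)-C_a(\cdot)$.

A fully covered defender gains nothing from any move and is taken to be idle.

Define $\bar R,\bar D,\bar A$ as in Lemma 2. If the defender accepts the scheme, the insurer's profit $\bar\Pi$ is at most $R(0)+D(0)-\bar R-\bar D$.

**Theorem 5 (Peltzman Effect for General Contracts).** *In a regular game, every equilibrium of every scheme satisfies*

$$\bar R\ge R(0)+\Big(\sqrt{D(0)}-\sqrt{\bar D}\Big)^2. \tag{12}$$

*If the defender accepts the scheme, then $\bar\Pi\le D(0)/2$. If also $\bar\Pi>0$, then*

$$\bar D<D(0)\qquad\text{and}\qquad \bar R\ge R(0)+\frac{\bar\Pi^2}{4D(0)}.$$

*Proof.* Fix $\lambda\in(0,1)$. The optimality of $x_i$ gives

$$\varphi_i\big(L(x_i^\lambda,\bar y)\big)-\varphi_i\big(L(x_i,\bar y)\big)\ge(1-\lambda)C_d(x_i)\ge0 .$$

If $r_i\ne0$, strict monotonicity and the Lipschitz bound imply

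$$L(x_i^\lambda,\bar y)-L(x_i,\bar y)\ge(1-\lambda)C_d(x_i).$$

If $r_i=0$, both sides of this inequality are zero. Averaging over $i$, and using (3) and the optimality of $\bar y$, we obtain

$$(1-\lambda)\bar D\le\sum_iq_iL(x_i,\bar y^{1/\lambda})-\bar R\le\Big(\frac1\lambda-1\Big)\bar A .$$

Dividing by $1-\lambda$ and letting $\lambda\to1$ gives $\bar D\le\bar A$. Lemma 2 at $s=0$, where $A(0)=D(0)$, now gives (12). Consequently,

$$\bar\Pi\le2\sqrt{\bar D}\,\Big(\sqrt{D(0)}-\sqrt{\bar D}\Big)\le\frac{D(0)}2 .$$

If $\bar\Pi>0$, the first inequality forces $\bar D<D(0)$ and $\sqrt{D(0)}-\sqrt{\bar D}\ge\bar\Pi/\big(2\sqrt{D(0)}\big)$. Substituting into (12) completes the proof. ∎

**Remark 6 (Sharpness).** Take one device with all parameters equal to $1$, so that $R(0)=D(0)=\frac12$. Offer full coverage with probability $\frac12$ and no coverage otherwise. Frequency $\frac14$ for the uncovered defender and frequency $\frac18$ for the attacker are mutual best responses. They give $\bar R=\frac58$ and $\bar D=\frac18$. Equality holds in (12), and the largest acceptable premium gives $\bar\Pi=D(0)/2$.

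**Remark 7 (Risk Aversion).** Suppose the defender evaluates a retention $Y$ by $\int_0^\infty h(\Pr[Y>u])\,du$. Here $h$ is strictly increasing, $h(0)=0$, and $\kappa=\int_0^\infty h(e^{-u})\,du$ is finite. Then $\varphi(L)=\int_0^\infty r'(u)h(e^{-u/L})\,du$ is $\kappa$-Lipschitz, is strictly increasing unless $r=0$, and equals $\kappa L$ without insurance.

Dividing his objective by $\kappa$ reduces the problem to the one above, with rescaled prices. Hence no scheme lowers his expected loss either. The bounds on coverage and profit are claimed only for risk-neutral defenders.

## VII. Analysis of the Assumptions

Two examples on a single device with $\Lambda=1$ mark the limits of the results.

**Example 3 (Damage from the Moves Themselves).** In the periodic model with unit parameters, let each attack also transfer an amount $b>0$ from the defender to the attacker, and raise its price to $1+b$. The best responses are unchanged. However, the loss is now $\alpha+bp_a$, which violates (3). In equilibrium $p_a=(1-s)/2$, so

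$$R(s)=\frac{1+s}{2}+\frac{b(1-s)}2,\qquad \Pi(s)=\frac{s(1-s+b)}2 .$$

For $b<1$, the optimal coverage is $(1+b)/2>\frac12$. For $b>1$, insurance reduces the loss. Thus the two laws do not follow from moral hazard alone. They depend on losses that accrue with the duration of a compromise.

**Example 4 (Purchases That React to the Opponent).** Give both players last-move feedback and unit prices, and charge them only for the moves they execute. Let the attacker move at times $0,1,4,9,\dots$. If he ever finds that the defender has moved, he moves at every later integer time.

Against this threat, each defender's move eventually gains at most one unit of time, so idling is a best response. The attacker then obtains his maximum payoff, and we have an equilibrium with loss $1$. Exchanging the roles gives an equilibrium with loss $0$. Both exist at every coverage level, so the contract no longer determines the outcome.

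## VIII. Conclusion

We have characterized how monotone, scale-invariant takeover games respond to insurance. Equilibria exist, their outcomes are unique, and the three conditions of Definition 3 describe all risk curves up to uniform approximation. The constants found in [1] for one periodically contested device are extremal over this class. For a risk-neutral defender, $1/2$ is the largest optimal linear coverage, and $\frac12+\frac{\sqrt2}{4}$ is the smallest threshold on $\delta$ that guarantees insurability.

The schemes of Section VI cannot improve security. An insurer with that aim needs other instruments, such as terms that depend on verified defense effort. Our results do not cover contracts that depend on individual devices or on the time path of losses, discounted payoffs, or general attackers whose gain is not proportional to the defender's loss. These cases remain open.

## Appendix A: Proof of Theorem 1

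Fix $s$ and divide the defender's prices by $1-s$. By (1), we need a saddle point of $\Phi=L+C_d-C_a$. Note that the executions and their times depend only on the two seeds, and not on the state or the random maps.

**Step 1: a finite game.** For an integer $m\ge1$, let $G_m$ be the game on $[0,m)$ in which purchases and executions occur only at times $j/m$, with $0\le j<m^2$. It starts from $Z=\emptyset$ with empty stocks. Its payoff is the expected total loss, plus the defender's spending, minus the attacker's spending.

A pure strategy that spends more than $\Lambda m$ is dominated by idling. Among the remaining strategies there are finitely many purchase schedules and finitely many possible feedback sequences. After identifying strategies that behave alike against all remaining opponents, the game is finite.

The minimax theorem gives optimal mixed strategies $x_m$ and $y_m$. By domination, they are optimal against all strategies of $G_m$. Let $mv_m$ be the value, and let $md_m$ and $ma_m$ be their expected spending. The triples $(v_m,d_m,a_m)$ are bounded.

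**Step 2: a block for the defender.** On a block $[u,u+m)$, the defender first buys and executes his sequence from (M2) $\lceil\sqrt m\rceil$ times at time $u$. Let $\beta>0$ be the smaller of the two success probabilities in (M2). By (M1), this *reset* reaches $\emptyset$ with probability at least $1-(1-\beta)^{\sqrt m}$.

He then plays $x_m$, shifted by $u$, with a fresh seed. He ignores the attacker's executions before $u$ and rounds the other observed times down to the grid. His expected spending in the block is $md_m+O(\sqrt m)$.

Fix any attacker's strategy $y$. Condition on its seed, on the defender's earlier seeds, and on the maps drawn up to the end of the reset. Let $\sigma$ be the spending of $y$ in the block. Define a pure strategy $\hat y$ of $G_m$ as follows. It buys $B$ extra units of each move at time $0$. At time $j/m$, it buys and executes, in the same order, whatever $y$ buys and executes in the cell $[u+j/m,\,u+(j+1)/m)$.

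This is a valid strategy. The defender acts in a cell only at its left endpoint, where he goes first. Each execution of $\hat y$ therefore reveals the same executions of $x_m$ as the corresponding execution of $y$. Together with the conditioned past, this lets $\hat y$ compute the feedback of $y$ and simulate it. By induction on the cells, the stock of $\hat y$ at the end of each cell is at least that of $y$.

Rounding preserves the order of all executions. If the reset succeeded and the same maps are used, the actual state equals the state in $G_m$, except in cells where the attacker acts. There are $O(\sigma+1)$ such cells, each of length $1/m$. By the optimality of $x_m$, the expected loss in $G_m$ is at most $m(v_m-d_m)+\sigma+O(1)$.

A failed reset contributes at most $\Lambda m(1-\beta)^{\sqrt m}$ in expectation. Therefore

$$\mathbb E[\text{loss in the block}]\le m(v_m-d_m)+(1+\varepsilon_m)\mathbb E\sigma+m\varepsilon_m, \tag{13}$$

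where $\varepsilon_m\to0$ does not depend on $u$ or $y$.

**Step 3: a block for the attacker.** At time $u$, after any executions by the defender at that instant, the attacker performs his own reset. He then plays $y_m$ with a fresh seed. He ignores the defender's executions at times up to and including $u$, and rounds the other observed times up.

Fix a defender's strategy $x$, condition as before, and let $\sigma'$ be its spending in $(u,u+m]$. Define $\hat x$ in $G_m$ to buy $B$ units of each move at time $0$ and execute nothing then. At time $j/m$, for $1\le j<m^2$, it copies what $x$ does in $(u+(j-1)/m,\,u+j/m]$. Executions in the last cell are dropped. They follow all the attacker's executions in the block and affect only that cell.

Because the defender goes first at ties, the order is again preserved, and $\hat x$ is valid by the argument of Step 2. After a successful reset, the actual play starts from $\mathcal N$ rather than $\emptyset$. By (M1), the actual state contains the state in $G_m$, except in the $O(\sigma'+1)$ cells where the defender acts. Since $\ell$ is monotone, the optimality of $y_m$ gives, after enlarging $\varepsilon_m$ if necessary,

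$$\mathbb E[\text{loss in the block}]\ge m(v_m+a_m)-(1+\varepsilon_m)\mathbb E\sigma'-m\varepsilon_m. \tag{14}$$

**Step 4: concatenation.** Choose a subsequence along which $(v_m,d_m,a_m)\to(v,d,a)$. From it, choose block lengths $m_i\to\infty$ such that $m_{i+1}=o(u_i)$, where $u_i=m_1+\dots+m_i$. This is achieved by repeating each length sufficiently often.

Let $x^*$ and $y^*$ play Steps 2 and 3 on these consecutive blocks. Then $C_d(x^*)=d$ and $C_a(y^*)=a$.

Sum (13) and (14) over the first $i$ blocks. An opponent of finite cost spends $O(u_i)$ in expectation, so the error terms total $o(u_i)$. Incomplete blocks are negligible. For all $x$ and $y$, we obtain

$$L(x^*,y)\le v-d+C_a(y),\qquad L(x,y^*)\ge v+a-C_d(x).$$

Thus $\Phi(x^*,y)\le v\le\Phi(x,y^*)$, and $(x^*,y^*)$ is a saddle point. ∎

## Appendix B: Proof of Theorem 2(ii)

If $f'(0)=0$, then $f$ is constant and a constant $\ell$ suffices. Assume $f'(0)>0$ and define

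$$g(z)=\begin{cases}f(0)+f'(0)(z-1),&0\le z\le1,\\ f(1-1/z),&1\le z\le\infty.\end{cases}$$

By admissibility, $g$ is nonnegative, increasing, and continuously differentiable on $[0,\infty)$. Moreover, $g'$ is nonincreasing and $z^2g'(z)$ is nondecreasing. Hence $g$ is concave and $w\mapsto g(1/w)$ is convex.

**The network.** Each player has one move, of price $1$. The attacker's move compromises a uniformly random device, and the defender's move cleans one. This is a controlled version of the Ehrenfest urn, and it satisfies (M1) and (M2). Put

$$\rho(j)=\frac{j}{N+1-j},\qquad \ell(Z)=g\big(\rho(|Z|)\big),$$

and let

$$\eta_N=\max_{0\le j\le N}\Big[g\Big(\frac1{\rho(N-j)}\Big)-g\big(\rho(j)\big)\Big].$$

The two terms are the values of the continuous function $p\mapsto g(p/(1-p))$ on $[0,1]$ at $p=(j+1)/(N+1)$ and $p=j/(N+1)$. Hence $\eta_N\to0$.

Fix $s$, and put $z=1/(1-s)$, $d=g'(z)>0$, and $a=zd$. Write $J_t=|Z_t|$.

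**Upper bound.** Let $x^\circ$ move periodically with frequency $d$, and let $y$ be arbitrary. Consider the potential

$$P(j)=\sum_{i=0}^{j-1}\frac{N}{N-i}.$$

In state $j$, an attack raises $P$ by at most $1$ in expectation. A defense lowers it in expectation by $\frac jN\cdot\frac{N}{N+1-j}=\rho(j)$.

The maps are independent of the executions, and $P$ is bounded. Therefore the expected sum of $\rho(J)$ over the states just before the defenses up to time $t$ is at most the expected number of attacks up to time $t$, plus a constant. Between consecutive defenses, $J$ is nondecreasing. It follows that

$$\limsup_{t\to\infty}\frac1t\,\mathbb E\int_0^t\rho(J_u)\,du\le\frac{C_a(y)}{d}.$$

Concavity gives $g(\rho)\le g(z)+d(\rho-z)$. Hence $L(x^\circ,y)\le g(z)-zd+C_a(y)$, that is, $\Phi_s(x^\circ,y)\le g(z)$.

**Lower bound.** Let $y^\circ$ move periodically with frequency $a$, and let $x$ be arbitrary. The same argument, applied to the number $N-J$ of clean devices, gives

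$$\limsup_{t\to\infty}\frac1t\,\mathbb E\int_0^t\rho(N-J_u)\,du\le\frac{C_d(x)}{a}.$$

The tangent to the convex function $g(1/w)$ at $w=1/z$ gives

$$g\big(\rho(j)\big)\ge g(z)-z^2d\Big(\rho(N-j)-\frac1z\Big)-\eta_N .$$

Hence $L(x,y^\circ)\ge g(z)+a-zC_d(x)-\eta_N$, that is, $\Phi_s(x,y^\circ)\ge g(z)-\eta_N$.

By Theorem 1, $\Phi_s$ has a saddle point, and by Lemma 1 its value is $R(s)$. Since $g(z)=f(s)$, we conclude that

$$f(s)-\eta_N\le R(s)\le f(s)\qquad\text{for all }s\in[0,1).$$

Neither bound uses the form of feedback or the value of $B$. Choosing $N$ with $\eta_N\le\varepsilon$ completes the proof. ∎
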